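# The Broadcast Cost of Robustness in Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-decentralized model predictive control (MPC), a coordinator enforces shared constraints by gathering sums from the agents and broadcasting prices. Enough communication is known to give robustness to sufficiently small disturbances. We ask how many bits must be broadcast per sampling period to retain a fraction $\rho$ of the *centralized margin*. This is the largest disturbance level at which some centralized controller satisfies the constraints and keeps the horizon-$N$ MPC problem, with terminal equality constraint, feasible.

The agents have decoupled linear dynamics, compact convex local constraints and separately bounded disturbances. Let $s$ bound their individual dimensions, the number of shared constraints, and the ratio of maximal demand to capacity. For $1/N<\rho<1$ and large $s$, the worst-case answer over networks with any number of agents is $s^{\Theta(N\rho/(1-\rho))}$.

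The upper bound rests on a decomposition of feedback min–max MPC by trees of prices. The resulting controller uses one round per period, satisfies all constraints exactly and is input-to-state stable. Its gathered vector is much longer than its broadcast, but is also independent of the number of agents. The lower bound holds for every protocol. In particular, broadcasts of polynomial length can guarantee a fraction of order $1/N$ of the margin, and no more.

## 1. Introduction

Fleets of vehicles, storage devices and flexible loads consist of many small dynamical systems that share a few resources. Each system is disturbed separately, and the shared limits must hold whatever the disturbances are. A controller that addresses every system can let some of them compensate for others. In a large fleet, one would like to achieve this with a single common signal.

Distributed model predictive control (MPC) based on dual decomposition provides such a signal, namely a forecast of resource prices. The effect of computing it with limited communication has been studied through stopping rules and constraint tightening (Giselsson and Rantzer, 2014; Köhler et al., 2019). Belgioioso et al. (2022) run a fixed number of gather-and-broadcast rounds per period and prove local input-to-state stability (ISS) when that number is large. Related guarantees exist for quantized messages (Yang et al., 2022) and nonlinear networks (Stomberg et al., 2025).

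The robustness obtained by Belgioioso et al. (2022) is qualitative. It concerns sufficiently small disturbances, and it allows the coupling constraints to be violated. This leaves open the design question: *how much of the robustness of centralized control can a given communication budget retain?* It is not evident that a budget independent of the number of agents can retain most of it. The agents may all differ, and a centralized min–max controller reacts to each of their disturbances.

In this paper we answer the question in the worst case, for linear agents with compact convex local constraints. We count the bits that the coordinator broadcasts. The benchmark is the best centralized controller that satisfies the constraints and keeps the horizon-$N$ MPC problem feasible. The answer is governed by the thresholds

$$\rho_L=\frac{L}{L+N-1},\qquad L=1,2,\dots\tag{1}$$

We first show that the feedback min–max problem splits into single-agent problems once the price forecast is replaced by a *price tree* (Theorem 1). We then build a stabilizing controller that retains any fraction below $\rho_L$. Its broadcast length is the $L$-th power of a polynomial in the problem parameters, and does not depend on the number of agents (Theorem 2). Conversely, exceeding $\rho_L$ can force a broadcast of the same form on every protocol (Theorem 3). For large problem sizes, the two bounds agree up to a constant factor in the exponent (Theorem 4).

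The closest information-theoretic work is that of Cummings et al. (2016). They show that a broadcast nearly linear in the number of coupling constraints approximately solves a one-shot separable convex program, and they give a nearly matching lower bound. Our model is a closed-loop version of theirs. Kawan and Delvenne (2016) characterize data rates for invariance in undisturbed networks. For linear systems these rates are determined by the unstable eigenvalues, whereas our hard instances have $A=0$.

Feedback min–max MPC goes back to Scokaert and Mayne (1998), whose scenario tree ranges over the joint disturbance. In multistage stochastic and robust duality, the multipliers likewise depend on the joint disturbance and are restricted to parametric families for computation (Barty et al., 2010; Daryalal et al., 2023). Darivianakis et al. (2024) design robust policies for a prescribed local information structure. We know of no earlier matching bounds that relate broadcast length to the retained disturbance margin.

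Several tools are borrowed. We use regret minimization to solve games (Freund and Schapire, 1999) and exponential weights on a convex body (Blum and Kalai, 1999). Trees whose size is independent of the state space appear in sparse sampling (Kearns et al., 2002). Splitting a trajectory into parts that absorb different disturbances is the idea of parameterized tube MPC (Raković et al., 2012). The lower bound uses lossless expanders (see Capalbo et al., 2002), polynomial fingerprints, and an indexing argument of the kind used by Cummings et al. (2016).

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1[\cdot]$ for an indicator, and $\operatorname{conv}$ for the convex hull. Dropping the agent index denotes stacking for vectors, block-diagonal concatenation for matrices, and the Cartesian product for sets. For stacked vectors, $\|x\|=\max_i\|x^i\|_2$.

## 2. Problem Setting

Agents $i\in[M]$ have states $x^i\in\mathbb R^{n^i}$, inputs $u^i\in\mathbb R^{m^i}$ and dynamics

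$$x^i_{t+1}=A^ix^i_t+B^iu^i_t+d^i_t.\tag{2}$$

A pair $(x,u)$ is *admissible* if it satisfies the local and coupling constraints

$$(x^i,u^i)\in\mathcal Z^i\quad\forall i,\qquad g(x,u):=\max_{j\in[p]}\sum_{i}g^i_j(x^i,u^i)\le1.\tag{3}$$

The functions $g^i_j$ are linear, and each capacity has been scaled to one. We call $g$ the *load*. Each agent has a reference disturbance set $\mathcal D^i$.

**Assumption 1.** For all $i\in[M]$:

1. $(A^i,B^i)$ is stabilizable;
2. $\mathcal Z^i$ is compact and convex, with the origin in its interior;
3. $\mathcal D^i$ is compact and convex, and contains the origin.

Let $\Gamma_N$ be the set of states that an admissible disturbance-free trajectory steers to the origin in $N$ steps. This is the feasible set of MPC with a terminal equality constraint. Call a set $\mathcal S\subseteq\Gamma_N$ *safe* if every $x\in\mathcal S$ has an input $u$ such that $(x,u)$ is admissible and $Ax+Bu+\mathcal D\subseteq\mathcal S$. The union $\mathcal C$ of all safe sets is safe.

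**Assumption 2.** $\mathcal D\subseteq\mathcal C$.

Assumption 2 says that some centralized controller rests at the origin and, starting there, satisfies (3) and keeps the MPC problem feasible for all disturbances in $\mathcal D$. The controller is otherwise arbitrary. The largest scaling of $\mathcal D$ with this property is the *centralized margin*.

A *protocol with budget $b$* works as follows. At time $t$, the coordinator broadcasts one of at most $2^b$ messages, chosen as a function of $x_0,\dots,x_t$. Agent $i$ then chooses $u^i_t$ as a function of $x^i_0,\dots,x^i_t$ and the messages so far. The protocol *retains the fraction $\rho$* if (3) holds at all times whenever $x_0=0$ and all $d_t\in\rho\mathcal D$.

Several rounds in one period count as one concatenated message. For example, $\ell$ rounds of dual ascent with $w$-bit numbers have budget $\ell Npw$. The definition gives the coordinator the whole state, which strengthens the lower bound. Our controller only needs sums over the agents.

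Finally, let $m=\max_im^i$ and

$$\Lambda^i=\max_{j}\max_{\mathcal Z^i}|g^i_j|,\qquad \Lambda=\max\Big\{1,\sum_i\Lambda^i\Big\}.$$

The number $\Lambda$ compares the largest possible demand with the capacity. It stays bounded when agents have bounded demands and capacity grows in proportion to the population. The *size* of a network is the largest of $p$, $\Lambda$ and the dimensions $n^i,m^i$. It does not involve $M$.

## 3. Distributed Optimization Strategy

We start with a finite game in which $h$ disturbances occur and the state is then steered to the origin in $N$ steps.

For $h=0$, a decision of agent $i$ is a sequence of $N$ inputs. Let $\mathcal U^i_0(x^i)$ be the set of sequences that steer $x^i$ to the origin within $\mathcal Z^i$. For $h\ge1$, a decision is a single input from

$$\mathcal U^i_h(x^i)=\{u^i:(x^i,u^i)\in\mathcal Z^i,\ A^ix^i+B^iu^i+\mathcal D^i\subseteq\mathcal X^i_{h-1}\},$$

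where $\mathcal X^i_h=\{x^i:\mathcal U^i_h(x^i)\ne\emptyset\}$. By induction, each map $\mathcal U^i_h$ has a compact convex graph.

The smallest peak load that centralized feedback can guarantee from $x\in\mathcal X_h$ is

$$\begin{aligned}J_0(x)&=\inf_{u\in\mathcal U_0(x)}\ \max_{0\le t<N}g(\xi_t,u_t),\\ J_h(x)&=\inf_{u\in\mathcal U_h(x)}\max\Big\{g(x,u),\ \sup_{d\in\mathcal D}J_{h-1}(Ax+Bu+d)\Big\}.\end{aligned}\tag{4}$$

Here $\xi$ is the disturbance-free trajectory from $x$. Since $\mathcal C$ is safe, induction on $h$ gives

$$\mathcal C\subseteq\mathcal X_h\quad\text{and}\quad J_h\le1\text{ on }\mathcal C.\tag{5}$$

We now define the dual objects. Fix an integer $k\ge3$. The *tests* $\mathcal Q_h$ and the *price trees* $\mathcal T_h$ are

$$\mathcal Q_0=\{0,\dots,N-1\}\times[p],\qquad\mathcal T_h=(\mathcal Q_h)^k,\qquad\mathcal Q_{h+1}=[p]\sqcup\mathcal T_h .$$

A tree in $\mathcal T_0$ is an ordinary price forecast: the price of resource $j$ at time $t$ is the frequency of $(t,j)$ among its $k$ entries. A deeper tree lists current prices together with alternative continuations.

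Agent $i$ assigns a cost $f^i_h$ to each test and a value $V^i_h$ to each tree:

$$\begin{aligned}f^i_0(x^i,u^i;(t,j))&=g^i_j(\xi^i_t,u^i_t),\\ f^i_h(x^i,u^i;j)&=g^i_j(x^i,u^i),&&h\ge1,\ j\in[p],\\ f^i_h(x^i,u^i;\tau)&=\sup_{d^i\in\mathcal D^i}V^i_{h-1}(A^ix^i+B^iu^i+d^i;\tau),&&h\ge1,\ \tau\in\mathcal T_{h-1},\\ V^i_h(x^i;\tau)&=\inf_{u^i\in\mathcal U^i_h(x^i)}\frac1k\sum_{\kappa=1}^kf^i_h(x^i,u^i;\tau_\kappa),&&h\ge0,\ \tau\in\mathcal T_h.\end{aligned}$$

These functions use only the data of agent $i$. They are bounded in absolute value by $\Lambda^i$. They are also convex in their continuous arguments, because suprema and partial minimization over a convex graph preserve convexity. The dual value is

$$W_h(x)=\max_{\tau\in\mathcal T_h}\sum_iV^i_h(x^i;\tau).$$

Let $\eta^i=\sqrt{2Nm\ln k/k}\,/\Lambda^i$, with $\eta^i=0$ if $\Lambda^i=0$. For tests $\gamma_1,\dots,\gamma_\kappa$, let $u^i[\gamma_1,\dots,\gamma_\kappa]$ be the mean of the probability measure on $\mathcal U^i_h(x^i)$ with density proportional to

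$$\exp\Big(-\eta^i\sum_{l\le\kappa}f^i_h(x^i,\cdot\,;\gamma_l)\Big).$$

The reference measure is the uniform distribution on $\mathcal U^i_h(x^i)$ within its affine hull.

> **Algorithm 1: One-round coordination by a price tree**
>
> **Input:** $h\ge0$, $x\in\mathcal X_h$, accuracy $\epsilon\ge0$.
>
> 1. *Gather.* For every sequence of $\kappa\le k$ tests in $\mathcal Q_h$, the coordinator obtains an estimate $\hat S$, with error at most $\epsilon$, of
> $$S(\gamma_1,\dots,\gamma_\kappa)=\sum_if^i_h\big(x^i,u^i[\gamma_1,\dots,\gamma_{\kappa-1}];\gamma_\kappa\big).$$
> 2. *Broadcast.* For $\kappa=1,\dots,k$, it picks $\tau_\kappa$ to maximize $\hat S(\tau_1,\dots,\tau_{\kappa-1},\cdot)$. It broadcasts $\tau\in\mathcal T_h$.
>
> **Output:** agent $i$ takes the decision $\bar u^i=\frac1k\sum_{\kappa=1}^ku^i[\tau_1,\dots,\tau_{\kappa-1}]$.

### 3.1 Algorithm Analysis

Let $F_h(x,u)=\max_{\gamma\in\mathcal Q_h}\sum_if^i_h(x^i,u^i;\gamma)$. Then $F_0$ is the peak load of the planned trajectory. Because $\mathcal D$ is a product, the supremum over $d$ of a separable sum is the sum of the suprema. Hence, for $h\ge1$,

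$$F_h(x,u)=\max\Big\{g(x,u),\ \sup_{d\in\mathcal D}W_{h-1}(Ax+Bu+d)\Big\}.\tag{6}$$

**Lemma 1.** Let Assumption 1 hold and put $\omega=3\sqrt{Nm\ln k/k}$. The output of Algorithm 1 satisfies $\bar u\in\mathcal U_h(x)$ and

$$F_h(x,\bar u)\le W_h(x)+\Lambda\omega+2\epsilon.$$

*Proof.* Membership follows from convexity. Write $u^i_\kappa=u^i[\tau_1,\dots,\tau_{\kappa-1}]$.

Fix $i$ with $\Lambda^i>0$, and put $f_\kappa=f^i_h(x^i,\cdot\,;\tau_\kappa)$. Let $I_\kappa$ be the integral of $\exp(-\eta^i\sum_{l\le\kappa}f_l)$ under the uniform distribution, so that $I_0=1$. Hoeffding's lemma and Jensen's inequality give

$$\ln(I_\kappa/I_{\kappa-1})\le-\eta^if_\kappa(u^i_\kappa)+(\eta^i\Lambda^i)^2/2.$$

For any $v\in\mathcal U^i_h(x^i)$, the set $(1-\frac1k)v+\frac1k\mathcal U^i_h(x^i)$ has measure at least $k^{-Nm}$. On this set, convexity gives $\sum_\kappa f_\kappa\le\sum_\kappa f_\kappa(v)+2\Lambda^i$. Therefore

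$$\ln I_k\ge-Nm\ln k-\eta^i\Big(\sum_\kappa f_\kappa(v)+2\Lambda^i\Big).$$

Combining the two bounds and taking the infimum over $v$ yields

$$\frac1k\sum_\kappa f_\kappa(u^i_\kappa)\le V^i_h(x^i;\tau)+\Lambda^i\Big(\frac2k+\sqrt{\frac{2Nm\ln k}k}\Big)\le V^i_h(x^i;\tau)+\Lambda^i\omega.\tag{7}$$

This also holds trivially if $\Lambda^i=0$. For any test $\gamma$, convexity and the choice of $\tau_\kappa$ give

$$\sum_if^i_h(x^i,\bar u^i;\gamma)\le\frac1k\sum_\kappa S(\tau_1,\dots,\tau_{\kappa-1},\gamma)\le\frac1k\sum_\kappa S(\tau_1,\dots,\tau_\kappa)+2\epsilon.$$

Summing (7) over $i$ bounds the last average by $W_h(x)+\Lambda\omega$. $\square$

**Theorem 1** (Decomposition of the min–max problem). Under Assumption 1, for all $h\ge0$ and $x\in\mathcal X_h$,

$$W_h(x)\le J_h(x)\le W_h(x)+3(h+1)\Lambda\sqrt{Nm\ln k/k}.$$

*Proof.* An average over tests is at most their maximum, so $W_h\le\inf_uF_h$. Lemma 1 with $\epsilon=0$ gives $\inf_uF_h\le W_h+\Lambda\omega$. For $h=0$ we have $J_0=\inf_uF_0$. For $h\ge1$, the induction hypothesis together with (4) and (6) gives $\inf_uF_h\le J_h\le\inf_uF_h+h\Lambda\omega$. $\square$

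Thus the duality gap vanishes as $k\to\infty$, at a rate independent of $M$ and of the state dimensions. By comparison, a tree of extreme disturbances has at least $2^M$ branches per node when every agent is disturbed.

## 4. Stability and Robustness Analysis

To handle persistent disturbances, we write the plant as a weighted sum of overlapping copies of the finite game. Each copy accepts disturbances for $L$ periods and then returns to the origin. Very small disturbances are left to local linear feedback.

Fix $L\ge1$ and $\delta\in(0,1)$, and let $\rho=(1-\delta)\rho_L$. Choose gains $K^i$ such that $A^i-B^iK^i$ is Schur, and a threshold $d_{\min}>0$. Put $d_{-1}=x_0$. At time $t$, each agent recovers its part of $d_{t-1}$ from (2). The coordinator broadcasts the flag $\chi_t=\mathbf 1[\|d_{t-1}\|>d_{\min}]$.

The agents maintain their parts of a linear component $z_t$ and of copies $\xi_{c,t}$, $c=0,1,\dots$, with inputs $\nu_{c,t}$. All are zero at $t=-1$, and

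$$\begin{aligned}z_t&=(A-BK)z_{t-1}+(1-\chi_t)d_{t-1},\\ \xi_{c,t}&=A\xi_{c,t-1}+B\nu_{c,t-1}+\chi_t\,\mathbf 1[t\le c<t+L]\,d_{t-1}/\rho,\\ u_t&=-Kz_t+\frac\rho L\sum_c\nu_{c,t}.\end{aligned}\tag{8}$$

Copy $c$ *wakes* at the first time $t\in[c-L+1,c]$ with $\chi_t=1$, if there is one. Its input is zero until then. Once awake, it runs Algorithm 1 at $\xi_{c,t}$ with $h=c-t$, for each $t\le c$. The last call, with $h=0$, supplies its inputs at times $c,\dots,c+N-1$. Its later inputs are zero.

The calls in one period run in parallel. The agents report their summands for both values of the flag, so one round suffices.

**Theorem 2** (Robustness below the threshold). Let Assumptions 1 and 2 hold, and choose

$$\frac k{\ln k}\ge144\,Nm\Big(\frac{L\Lambda}\delta\Big)^2,\qquad\epsilon\le\frac\delta{8L}.$$

For sufficiently small $d_{\min}$, there are network-dependent constants $a_1,a_2>0$ and $\zeta\in(0,1)$ such that, for all $x_0\in\rho\mathcal C$ and all disturbances in $\rho\mathcal D$:

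1. the constraints (3) hold at all times;
2. $\|x_t\|\le a_1\zeta^t\|x_0\|+a_2\sup_{t'\ge0}\|d_{t'}\|$;
3. the controller is a protocol with budget $b=2k^L\log_2(4Np)$, and the coordinator gathers the flag and at most $kL2^b$ sums per period.

*Proof.* See Appendix A. $\square$

Since $\rho_L\to1$, any fraction below one of both the centralized margin and the centralized safe set can be retained. The communication required does not depend on the number of agents or on their heterogeneity. No feasible initial plan is needed.

The gathered vector in Theorem 2 is exponentially longer than the broadcast. Sampling removes this gap if the coordinator knows the models and a small failure probability $\eta$ is acceptable. In each period, the coordinator draws agents independently with probabilities proportional to $\Lambda^i$, reads their controller states, and forms the unbiased estimates of all sums. By Hoeffding's inequality and a union bound,

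$$\big\lceil2(\Lambda/\epsilon)^2\ln\big(2kL2^b(L+N)/\eta\big)\big\rceil$$

samples per period make all estimates in a window of $L+N$ periods accurate with probability at least $1-\eta$. For $\epsilon=\delta/(8L)$, this is $O((L\Lambda/\delta)^2(b+\ln(1/\eta)))$ samples. The proof in Appendix A then gives the coupling constraints at each time with probability at least $1-\eta$. The local constraints and ISS still hold surely.

The next result shows that both the thresholds (1) and the exponential growth in $L$ are inherent.

**Theorem 3** (Impossibility above the threshold). Let $N\ge2$, $L\ge1$ and $\rho\in(\rho_L,1]$. Let $q$ be a power of two with

$$q\ge\frac{16N(L+1)}{\rho-\rho_L}.$$

There is a network of size at most $q^{21}$, with polytopic $\mathcal Z^i$ and $\mathcal D^i$, that satisfies Assumptions 1 and 2 and on which no protocol with budget $b\le q^{3L-2}$ retains the fraction $\rho$.

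More precisely, if such a protocol always satisfies the local constraints, then some disturbance sequence in $\rho\mathcal D$ drives the load above $10$ from $x_0=0$. This remains true if, at each time $t$, every agent is given the global states $x_0,\dots,x_{t-1}$ for free.

*Proof.* See Appendix B. $\square$

The last statement shows that spreading communication over time cannot avoid the bound. Even unlimited communication is insufficient if it arrives one period late.

To combine the two theorems, let $b^*(\rho,N,s)$ be the smallest budget with which the fraction $\rho$ can be retained on every network of size at most $s$ that satisfies Assumptions 1 and 2. The number of agents is unrestricted.

**Theorem 4** (Budget versus margin). Let $N\ge2$ and $1/N<\rho<1$, and put $L^*=(N-1)\rho/(1-\rho)$. For all sufficiently large $s$, depending on $N$ and $\rho$,

$$s^{L^*/50}\le b^*(\rho,N,s)\le s^{7L^*}.$$

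*Proof.* We have $L^*>1$, and $\rho-\rho_L$ has the sign of $L^*-L$.

For the upper bound, apply Theorem 2 with $L=\lfloor L^*\rfloor+1\le2L^*$ and $\delta=1-\rho/\rho_L$. One can take $k=O(s^3\ln s)$, which gives $b^*\le s^{3L+o(1)}$.

For the lower bound, apply Theorem 3 with $L=\lceil L^*\rceil-1\ge L^*/2$. Let $q$ be the largest power of two with $q^{21}\le s$. Then $b^*\ge q^L=s^{L/21-o(1)}$. $\square$

Two regimes deserve mention.

*Polynomial budgets.* Theorem 2 with $L=1$ retains the fraction $(1-\delta)/N$ by broadcasting one price forecast of polynomial length. Conversely, consider a budget of $(sN)^a$ bits for an integer $a\ge1$. Theorem 3 with $L=8a$ shows that it cannot guarantee any fraction above $8a/N$. This covers dual ascent and every other gather-and-broadcast method with polynomially many rounds and polynomially many bits per round.

*A fixed fraction.* Fix $\rho\in(0,1)$ and let $N$ grow. Theorem 3 with $L=\lfloor\rho N/2\rfloor$ gives networks of size polynomial in $N$ that require $N^{\Omega(N)}$ bits per period. By Theorem 2, $N^{O(N)}$ bits suffice for all networks of such size.

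## 5. Illustrative Example

A two-agent example shows why prices must branch. Let $N=1$ and $\mathcal Z^1=\mathcal Z^2=[-1,1]^2$. The first agent is an uncontrolled demand, $x^1_{t+1}=d^1_t\in[-1,1]$. The second is an undisturbed supplier, $x^2_{t+1}=u^2_t$. The coupling constraints are $\pm(x^1+x^2)\le1$. The supplier acts before the demand is known, so

$$J_1(0)=\min_u\max_d|u+d|=1.$$

A forecast in $\mathcal T_0$ amounts to a net price $\pi\in[-1,1]$, and it gives $V^i_0=\pi x^i$. For a tree in $\mathcal T_1$ whose entries are forecasts $\pi_1,\dots,\pi_k$, we get

$$V^1_1(0;\tau)+V^2_1(0;\tau)=\frac1k\sum_\kappa|\pi_\kappa|-\Big|\frac1k\sum_\kappa\pi_\kappa\Big|.$$

If all entries are the same forecast, this value is zero, even though each agent plans against its own worst disturbance. A single forecast reveals the direction of that disturbance to the supplier. For even $k$, a tree with half its entries equal to $+1$ and half equal to $-1$ gives the correct value, one.

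For a sense of scale in (1), take $N=20$. The depths $L=1$, $19$ and $171$ correspond to $5\%$, $50\%$ and $90\%$ of the centralized margin.

## 6. Conclusion

For linear agents with compact convex constraints, we determined the worst-case broadcast length needed to retain a fraction of the centralized disturbance margin, up to a constant factor in the exponent at large problem size. At fixed size, the length is bounded uniformly in the number of agents, but it grows exponentially in $N\rho/(1-\rho)$.

The results concern information, constraint satisfaction and stability. We do not claim that the controller is computationally efficient or optimal for a running cost. The hard instances use high-dimensional agents with joint state–input constraints, so simpler physical agents may need much less. Identifying such classes, and shortening the deterministic gather step, are natural next questions.

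## Appendix A. Proof of Theorem 2

Exactly $L$ copies receive each flagged disturbance. Induction in (8) therefore gives

$$(x_t,u_t)=(z_t,-Kz_t)+\frac\rho L\sum_c(\xi_{c,t},\nu_{c,t}).\tag{9}$$

*The copies.* By the choice of $k$ and $\epsilon$, we have $\Delta:=\Lambda\omega+2\epsilon\le\delta/(2L)$. When a copy wakes, its state is either $x_0/\rho\in\mathcal C$ or $d_{t-1}/\rho\in\mathcal D\subseteq\mathcal C$. By (5) and Theorem 1, this state lies in $\mathcal X_h$ and has $W_h\le1$.

Between successive calls, the copy receives a disturbance that is either zero or $d_{t-1}/\rho$. Both lie in $\mathcal D$. By Lemma 1 and (6), a call with $h\ge1$ thus has the following effects:

- the local constraints hold and the next state lies in $\mathcal X_{h-1}$;
- the current load and the next dual value are both at most $W_h+\Delta$.

The call with $h=0$ steers the copy to the origin within the local constraints, with load at most $W_0+\Delta$. There are at most $L$ calls. Hence each copy always satisfies the local constraints and has load at most $1+L\Delta\le1+\delta/2$.

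*Constraints.* At time $t$, only the $L+N-1$ copies with $t-N<c<t+L$ can be nonzero. Their total weight in (9) is at most $\rho(L+N-1)/L=1-\delta$.

The stable system $z$ is driven by inputs of norm at most $d_{\min}$. The admissible set is a neighborhood of the origin. For small $d_{\min}$, the pair $(z_t,-Kz_t)$ therefore always lies in $\delta/2$ times the admissible set. Convexity now gives the local constraints, and

$$g(x_t,u_t)\le\delta/2+(1-\delta)(1+\delta/2)\le1.$$

*Stability.* Let $\bar d=\sup_{t\ge0}\|d_t\|$. There are $a>0$ and $\zeta\in(0,1)$ with $\|z_t\|\le a\zeta^t\|x_0\|+a\bar d$. The copies contribute at most $\bar x$ to $\|x_t\|$, where $\bar x$ bounds the norm of all locally feasible states. They contribute nothing unless $\|d_{t'-1}\|>d_{\min}$ for some $t'\in[t-L-N+2,t]$. Thus

$$\|x_t\|\le a\zeta^t\|x_0\|+a\bar d+\frac{\bar x}{d_{\min}}\Big(\mathbf 1[t\le L+N-2]\,\|x_0\|+\bar d\Big),$$

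which proves the second claim.

*Communication.* Let $\ell_h=\log_2|\mathcal T_h|$. Then $\ell_0=k\log_2(Np)$, and $\ell_h\le k(\ell_{h-1}+1)$ because $p\le|\mathcal T_{h-1}|$. Induction gives $\ell_h+2\le k^{h+1}\log_2(4Np)$.

A message consists of the flag and at most one tree for each $h<L$. It needs at most $1+\sum_{h<L}\ell_h\le b$ bits. For both flag values together, the number of gathered sums is at most $2kL|\mathcal T_{L-1}|\le kL2^b$. $\square$

## Appendix B. Proof of Theorem 3

Each agent is the convex hull of a finite automaton. A disturbance hands the agent a table, from which the agent may delete a few entries. A later disturbance names one entry. If the agent still holds it, the agent must accept a new table, and after $L$ such checks it must consume resources.

The checks are arranged along a hierarchy of groups, so that agreement in many small groups accumulates into an overload. A centralized controller sees where tables agree and deletes those entries. A short broadcast cannot tell most groups what to delete.

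Throughout, $\delta=\rho-\rho_L$. The hypothesis on $q$ gives $q\ge64$, $NL\le q/16$ and $N,L+1\le q/32$.

### B.1 The network

Set

$$G=q^3,\quad R=q^{10},\quad\theta=q^{-L-4},\quad M_0=R^2\theta^{-3},\quad M=M_0G^L=q^{6L+32}.$$

Let $\mathcal R$ and $\mathcal V$ be the fields with $R$ and $2^{q^2}$ elements. We call their elements *seeds* and *values*. Since $6L+32\le q$, we have $M/|\mathcal V|\le4^{-q}$. Fix an injection $\iota:\mathcal R\to\mathcal V$.

Partition the agents into $G^L$ *level-0 groups* of size $M_0$. For $l\in[L]$, a *level-$l$ group* is a union of $G$ level-$(l-1)$ groups, called its children. The single level-$L$ group is the whole population. Within each level-0 group, give the agents distinct *slopes* $\alpha^i\in\mathcal V$.

A *list* is an element $\sigma$ of $\Sigma=(\mathcal R\times\mathcal V)^{[G]\times[N-1]}$. It has

$$\lambda=G(N-1)(\log_2R+q^2)\le q^6$$

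bits. Let $P_\sigma:\mathcal R\to\mathcal R$ be the polynomial of degree less than $\lambda$ whose coefficients are these bits.

**Lemma 2.** There are maps $H_\sigma:\mathcal R\to\mathcal V$, $\sigma\in\Sigma$, with the following property. Given any set of at most $M$ lists, one can delete $R/q$ points from the graph of each corresponding map so that the remaining graphs are pairwise disjoint.

*Proof.* Choose all values $H_\sigma(r)$ independently and uniformly. Fix $n\le M$ lists and reveal their $nR$ graph points one at a time. Each repeats an earlier point with conditional probability at most $M/|\mathcal V|\le4^{-q}$. The probability of at least $nR/q$ repeats is therefore at most $2^{nR}4^{-nR}=2^{-nR}$.

Since $\sum_{n\ge1}2^{n\lambda-nR}<1$, there is a choice for which any $n\le M$ graphs cover at least $n(R-R/q)$ points. Apply Hall's theorem with $R-R/q$ copies of each list. $\square$

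*The automaton.* A *censored version* of a map on $\mathcal R$ is obtained by replacing at most $R/q$ of its values by $\bot$.

The *memory* of an agent is either *idle* or a *ticket* $(l,a,Y)$. A ticket has a level $0\le l<L$, an age $a\in[N-1]$ and a table $Y:\mathcal R\to\mathcal V\cup\{\bot\}$. In each step, the agent reads either *silence* or a *letter* $(\beta,\sigma_1,\dots,\sigma_L)\in\mathcal V\times\Sigma^L$. The allowed transitions of agent $i$ are as follows.

1. *Silence.* An idle memory stays idle. A ticket of age less than $N-1$ ages by one. A ticket of age $N-1$ expires, and the memory becomes idle.
2. *A letter, with idle memory.* The new memory is $(0,1,Y')$, where $Y'$ is a censored version of the line $r\mapsto\beta+\alpha^i\iota(r)$.
3. *A letter, with ticket $(l,a,Y)$.* Let $e\in[G]$ be the index of the agent's level-$l$ group within its parent, and let $(r,v)=\sigma_{l+1}(e,a)$.
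   - If $Y(r)\ne v$, the agent *fails* and becomes idle.
   - If $Y(r)=v$ and $l+1<L$, the new memory is $(l+1,1,Y')$, where $Y'$ is a censored version of $H_{\sigma_{l+1}}$.
   - If $Y(r)=v$ and $l+1=L$, the agent *completes*. It becomes idle and outputs a censored version of $P_{\sigma_L}$.

No other transition has an output. The agent's only freedom is the choice of censored entries.

*The linear system.* Encode a bit string with two coordinates per bit, indicating the values 0 and 1. Letters are encoded in this way, and silence is encoded by zero.

The encoding of a memory has one block for each pair $(l,a)$. A ticket $(l,a,Y)$ vanishes outside its own block. That block contains a coordinate equal to one and, for each $r$, the indicator of $Y(r)=\bot$ and the encoding of $Y(r)$. The latter is zero if $Y(r)=\bot$. The idle memory is encoded by zero.

An output is encoded by the indicator of its uncensored graph in $\mathcal R\times\mathcal R$. The absence of an output is encoded by zero.

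The state $x^i=(y^i,w^i)$ has a memory part and a letter part. The input $u^i=(\hat y^i,o^i)$ has a next-memory part and an output part. The dynamics are

$$x^i_{t+1}=(\hat y^i_t,0)+d^i_t,$$

so $A^i=0$. Let $\mathcal D^i$ be the convex hull of the vectors $(0,w)$, where $w$ encodes a letter or silence. Let $\mathcal Z^i_0$ be the convex hull of the encoded transitions, and put

$$\mathcal Z^i=\mathcal Z^i_0+[-\vartheta,\vartheta]^{n^i+m^i},\qquad g^i_j(x^i,u^i)=\frac qM\,o^i_j,\quad j\in\mathcal R\times\mathcal R.$$

The number $\vartheta\in(0,1]$ is fixed at the end of the proof.

Assumption 1 holds. The memory has dimension $L(N-1)(1+R(1+2q^2))\le q^{13}$, and a letter has dimension $2(q^2+L\lambda)\le q^7$. Moreover, $p=q^{20}$ and $\Lambda\le2q$. The size is thus at most $q^{21}$.

### B.2 Centralized control tolerates $\mathcal D$

Let $\mathcal S_0$ consist of the states that encode, for every agent, a memory and a letter or silence, subject to the following condition.

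**(I)** For all $l$ and $a$, every level-$l$ group $\mathcal G$ and every $(r,v)\in\mathcal R\times\mathcal V$, at most $N^l\theta|\mathcal G|$ agents of $\mathcal G$ hold a ticket $(l,a,Y)$ with $Y(r)=v$.

We show that, from any such state, the censoring can be chosen to preserve (I) and keep the load at most one. Tickets of age at least two inherit (I). It remains to treat new tickets and outputs.

*New tickets of level 0.* Within a level-0 group, call a point *heavy* if it lies on more than $\theta M_0$ of the new lines. There are at most $1/\theta$ heavy points per seed, and so at most $R/\theta$ in total. An agent whose line contains exactly one heavy point censors it.

Lines with distinct slopes share at most one point. Hence at most $(R/\theta)^2=\theta M_0$ lines contain two or more heavy points. Every point is therefore kept by at most $\theta M_0$ agents.

*New tickets of higher level.* Fix $0\le l<L$, a level-$(l+1)$ group $\mathcal G$ and a list $\sigma$. Consider the agents of $\mathcal G$ that hold a level-$l$ ticket, read $\sigma_{l+1}=\sigma$ and do not fail. Summing (I) over children and ages bounds their number by

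$$G(N-1)N^l\theta\,|\mathcal G|/G\le N^{l+1}\theta|\mathcal G|.\tag{10}$$

If $l+1<L$, apply Lemma 2 to the lists $\sigma_{l+1}$ read in $\mathcal G$, and censor accordingly. Each point is then kept only by agents with one common list. Thus (10) gives (I).

*Outputs.* Let $\mu_\sigma$ be the fraction of all agents that complete with $\sigma_L=\sigma$. By (10), $\mu_\sigma\le N^L\theta\le q^{-4}$. Put $\mu(r,v)=\sum_{\sigma:P_\sigma(r)=v}\mu_\sigma$. Distinct polynomials agree at fewer than $\lambda$ seeds, so

$$\frac1R\sum_{r,v}\mu(r,v)^2\le\sum_\sigma\mu_\sigma^2+\frac\lambda R\le2q^{-4}.$$

At most $2R/q^2\le R/q$ seeds therefore have $\max_v\mu(r,v)>1/q$. All completing agents censor these seeds. The load is then at most one.

It follows that $\mathcal S_0$ can be kept invariant by admissible inputs under all disturbances that encode letters or silence. Without further disturbances, every ticket has age at least $t$ after $t$ steps, so the state is zero after $N$ steps. Hence $\mathcal S_0\subseteq\Gamma_N$.

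By linearity and convexity, $\operatorname{conv}\mathcal S_0$ is safe. It contains $\mathcal D$, since idle memories satisfy (I). This proves Assumption 2.

### B.3 Short broadcasts do not tolerate $\rho\mathcal D$

*A random disturbance.* Let $T=\lceil2L/\delta\rceil$. For each $t\in[T]$ and each group $\mathcal G$ of level less than $L$, draw a uniform seed $r_{t,\mathcal G}$. For each level-0 group, also draw a uniform value $v_{t,\mathcal G}$. All draws are independent.

For a group $\mathcal G$ with children $\mathcal G_1,\dots,\mathcal G_G$, define recursively in time

$$\sigma_{t,\mathcal G}(e,a)=(r_{t-a,\mathcal G_e},v_{t-a,\mathcal G_e}),\qquad v_{t,\mathcal G}=H_{\sigma_{t,\mathcal G}}(r_{t,\mathcal G}).$$

The second definition is used at levels $1,\dots,L-1$. Entries with $t-a<1$ are fixed arbitrarily.

The letter of agent $i$ at time $t$ has $\beta=v_{t,\mathcal G}-\alpha^i\iota(r_{t,\mathcal G})$, where $\mathcal G$ is its level-0 group. Its $l$-th list is $\sigma_{t,\mathcal G'}$, where $\mathcal G'$ is its level-$l$ group. Choose $d_{t-1}\in\rho\mathcal D$ so that $w^i_t$ is $\rho$ times the encoding of this letter.

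For each $l<L$, the letter determines an uncensored level-$l$ table, which we call the *true table* for $(t,l)$. It maps $r_{t,\mathcal G}$ to $v_{t,\mathcal G}$, where $\mathcal G$ is the agent's level-$l$ group.

We enlarge the class of protocols. At time $t$, each agent may use all draws from earlier times, its own letter and the current message. The message may depend on all earlier draws and on the level-0 draws at time $t$. This class includes the protocols in the theorem.

**Lemma 3.** If such a protocol has budget $b\le q^{3L-2}$, starts at $x_0=0$ and always keeps $(x^i_t,u^i_t)\in\mathcal Z^i_0$, then

$$\mathbb E\Big[\frac1T\sum_{t=1}^Tg(x_t,u_t)\Big]\ge12.$$

*Proof.* For each point of $\mathcal Z^i_0$, fix one representation as a mixture of transitions. Let $\pi^i_t$ be the mixture that represents $(x^i_t,u^i_t)$. The mean next-memory encoding under $\pi^i_t$ equals the mean memory encoding under $\pi^i_{t+1}$. Linear functions of the memory encoding therefore telescope over time. Since $x_0=0$, all memories are idle at $t=1$.

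Let $\mathsf f_t$ and $\mathsf c_t$ be the weights of failing and completing transitions under $\pi^i_t$, averaged over the agents.

*Step 1: the mixtures contain only true data.* All encodings are nonnegative. Any letter other than the prescribed one has a coordinate equal to one where $w^i_t$ vanishes. Thus $\pi^i_t$ reads the prescribed letter with weight $\rho$ and silence with weight $1-\rho$.

Likewise, every current ticket $(l,a,Y)$ in the support of $\pi^i_t$ has $t-a\ge1$ and agrees with the true table for $(t-a,l)$ wherever $Y\ne\bot$. This follows by induction. The transitions preserve the property. It also passes from one mixture to the next, because it is equivalent to the vanishing of certain coordinates of the mean.

*Step 2: failures or completions are frequent.* Define

$$\Phi(\text{idle})=0,\qquad\Phi(l,a,Y)=l+1-\frac{(a-1)L}{N-1}.$$

This function is linear in the encoding and is at most $L$. Every transition changes it by at least

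$$\mathbf 1[\text{letter}]-\frac L{N-1}\mathbf 1[\text{silence}]-(L+1)\,\mathbf 1[\text{failure or completion}].$$

Indeed, a new ticket raises $\Phi$ by at least one. Aging or expiry lowers it by at most $L/(N-1)$. A failure or completion lowers it by at most $L$.

By (1),

$$\rho-\frac{(1-\rho)L}{N-1}=\delta\,\frac{L+N-1}{N-1}\ge\delta.$$

Telescoping gives $L\ge T\delta-(L+1)\sum_t(\mathsf f_t+\mathsf c_t)$. Hence, for every outcome of the draws,

$$\frac1T\sum_{t=1}^T(\mathsf f_t+\mathsf c_t)\ge\frac\delta{2(L+1)}\ge\frac{16}q.\tag{11}$$

*Step 3: failures are rare.* Call a ticket $(l,a,Y)$ held at time $t$ *void* if $Y(r_{t-a,\mathcal G})=\bot$, where $\mathcal G$ is the agent's level-$l$ group. By Step 1, only void tickets can fail.

For fixed draws, the indicator of being void is linear in the encoding and is preserved by aging. A failure removes the ticket. Telescoping therefore gives $\sum_t\mathsf f_t\le\sum_t\mathsf v_t$, where $\mathsf v_t$ is the average weight of transitions at time $t$ that create a new void ticket. We claim that $\mathbb E\,\mathsf v_t\le3/q$.

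At levels $l\ge1$, the seeds $r_{t,\mathcal G}$ are independent of $\pi^i_t$. A new ticket censors at most a fraction $1/q$ of all seeds. These levels together contribute at most $1/q$.

For level 0, condition on all draws before $t$ and fix a message $\mathsf m$. The state and input of agent $i$ under this message depend only on its offset $\beta$. Let $X_{\mathcal G}(\mathsf m)\in[0,1]$ be the weight of new void level-0 tickets under this message, averaged over the level-0 group $\mathcal G$. An agent whose response to $\mathsf m$ is undefined or violates $\mathcal Z^i_0$ is counted as zero.

Because $v_{t,\mathcal G}$ is uniform, each single agent's offset is independent of $r_{t,\mathcal G}$. Thus $\mathbb E X_{\mathcal G}(\mathsf m)\le1/q$. These variables are independent across the $G^L$ groups. Hoeffding's lemma and the standard bound for a maximum of sub-Gaussian variables give

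$$\mathbb E\max_{\mathsf m}\frac1{G^L}\sum_{\mathcal G}X_{\mathcal G}(\mathsf m)\le\frac1q+\sqrt{\frac{b\ln2}{2G^L}}\le\frac2q.$$

The maximum dominates the contribution of the message actually sent. This proves the claim.

*Step 4: completions overload the resources.* By (11) and Step 3, $\mathbb E[\frac1T\sum_t\mathsf c_t]\ge13/q$. All completing transitions at time $t$ output censored versions of one polynomial $P$, because all agents share the level-$L$ list. Averaging the constraint rows $(r,P(r))$ over $r$ gives $g(x_t,u_t)\ge(q-1)\mathsf c_t$. Finally, $13(q-1)/q\ge12$. $\square$

It remains to fix $\vartheta$. Suppose that, along a sequence $\vartheta\to0$, there were protocols in the enlarged class with budget at most $q^{3L-2}$ that respect $\mathcal Z^i$ and have expected average load at most $10$. The probability space and the message set are finite, and the inputs are bounded. A subsequence therefore has a common message rule and convergent inputs.

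The limit obeys the same information restrictions, respects the closed sets $\mathcal Z^i_0$, and has expected average load at most $10$. This contradicts Lemma 3. Hence, for some $\vartheta>0$, every such protocol has expected average load above $10$. Some outcome of the draws then has load above $10$ at some time, which proves Theorem 3. $\square$

The same bound on the expectation holds, by averaging, for randomized protocols that always satisfy the local constraints. Since $g\le2q$, such a protocol violates a coupling constraint with probability at least $4/q$, for some disturbance sequence and some time.
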